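# A complexity trichotomy for stochastic shortest path problems with exploration bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for stochastic shortest path (SSP) problems plan by solving a Bellman equation in which the expected next value is replaced by a nonlinear rule, typically an expectation minus an exploration bonus. Bonuses obtained from convex duality can make this equation non-monotone. We determine how hard it is to solve for every finite set of piecewise linear rules. The problem is solvable in polynomial time, or equivalent to simple stochastic games, or PPAD-complete, and the pieces of the rules decide which.

The polynomial class contains rules that are neither monotone nor concave. Among rules that commute with adding a constant, it contains only those of extended value iteration. All three cases occur for the $\ell_1$ bonus as its radius varies. We also show that every convex, homogeneous, translation-invariant bonus is either exactly dual to a confidence set or makes planning PPAD-hard. For the variance bonus this gives a sharp threshold.

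## 1 Introduction

This paper concerns planning in SSP problems with unknown transitions. When the transitions are known, the optimal cost-to-go is the fixed point of a monotone operator, and a linear program finds it [4]. When they are estimated, extended value iteration (EVI) minimises over a confidence set of transition probabilities [13, 16]. Francis-Staite [12] showed that the fixed point of EVI solves a convex program.

Neu and Pike-Burke [14] used convex duality to replace this minimisation by explicit exploration bonuses in the finite horizon setting. There any bonus can be handled by backward induction, whereas in an SSP one must solve a fixed point equation. Francis-Staite derived SSP bonuses for six norms and divergences and found that the resulting operators can be non-monotone and can oscillate. That paper leaves open which of them can be used for planning [12, §4.8, §5]. Tarbouriech et al. [19] avoid the difficulty by designing a monotone bonus, following Zhang, Ji and Du [20]. This leaves open whether monotonicity is needed.

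Nonlinear Bellman equations also arise in robust control, where the operators are monotone. Asadi et al. [2, 3] and Zhong and Ye [21] give strongly polynomial algorithms for several uncertainty sets at a fixed discount factor. For general discount factors, robust problems are known to encode games for which no polynomial algorithm is known [2, 18]. These results concern particular families of operators.

Here we classify all piecewise linear rules at once. The form of the result follows Schaefer's dichotomy [17] and its analogue for extensions of linear programming by Bodirsky, Jonsson and von Oertzen [5]. Bodirsky and Mamino [6] relate a class of piecewise linear constraints to stochastic games. We have not seen such a classification for Bellman equations.

### 1.1 Main results and layout of this paper

Section 2 defines rules and states the main result, Theorem 2.4. We view the gradient on each piece of a rule as a signed row of transition probabilities.

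- If some row has $\ell_1$ norm greater than one, planning is PPAD-complete.
- Otherwise, if a row of norm one has a negative entry, or two probability rows meet in a convex crease, planning is equivalent to simple stochastic games.
- In every other case, planning takes polynomial time.

Section 3 gives the polynomial algorithm, which is the main step. It has to work without a convex formulation and with arbitrarily slow value iteration. Section 4 proves the other two cases. Section 5 applies the theorem to the bonuses of [12], and proves a dichotomy for bonuses that need not be piecewise linear (Theorem 5.2). Three supporting lemmas are in the appendices.

## 2 Stochastic shortest paths with general rules

Inequalities between vectors are elementwise, as are the maximum $\vee$ and the minimum $\wedge$. For a vector $x$ and a scalar $t$ we write $x+t$ for $x+t\mathbf 1$. We put $[t]_0^B=\min\{B,\max\{0,t\}\}$ and $[t]=[t]_0^1$. A vector is *substochastic* if it is non-negative with sum at most one.

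A finite set of rational hyperplanes divides the interior of $\mathbb R^k_+$ into open *cells*. A function on $\mathbb R^k_+$ is *piecewise linear* if it is continuous and, for some such set, affine with rational coefficients on each cell. Its gradients on the cells are its *weights*.

**Definition 2.1.** A *rule* is a piecewise linear function $f:\mathbb R_+^k\to\mathbb R$ whose weights satisfy $\langle w,\mathbf 1\rangle\le1$.

This condition says that raising all next values by $t\ge 0$ raises $f$ by at most $t$. Weights may have negative entries.

**Definition 2.2.** Fix a finite set $\mathcal F$ of rules. An *$\mathcal F$-SSP* has states $\mathcal S=\{1,\dots,N\}$, a goal $g$ with $x_g=0$, finite action sets, rational costs $c(s,a)$ of either sign, and a rational bound $B>0$. Each pair $(s,a)$ has a backup $f_{s,a}$ of one of two kinds:

- an *ordinary* backup $\sum_{s'}P(s'|s,a)x_{s'}$, with any rational substochastic row;
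- a backup $f(x_{s_1},\dots,x_{s_k})$, with $f\in\mathcal F$ and any successors $s_1,\dots,s_k\in\mathcal S\cup\{g\}$.

Its Bellman operator on $[0,B]^N$ is
$$(Ux)_s=\Big[\min_a\{c(s,a)+f_{s,a}(x)\}\Big]_0^B .$$
The problem $\mathrm{PLAN}(\mathcal F)$ is to find a rational fixed point of $U$, with all data given in binary.

Signed costs and truncation are usual in learning algorithms, where part of the bonus is subtracted from the cost [19]. A rational fixed point exists by Brouwer's theorem and the argument in Appendix A.

**Definition 2.3.** A rule $f$ has an *adversarial crease* if there are an interior point $p$ and distinct probability vectors $w,w'$ with
$$f(p+u)=f(p)+\max\{\langle w,u\rangle,\langle w',u\rangle\}\quad\text{for all small }u.$$
The rule is

- *expansive* if some weight has $\|w\|_1>1$;
- *critical* if it is not expansive, and it has an adversarial crease or a weight with $\|w\|_1=1$ and a negative entry;
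- *tame* otherwise.

The type can be found by inspecting the cells and the pairs of adjacent cells. A rule that is not expansive is 1-Lipschitz in the supremum norm.

**Theorem 2.4.** *Let $\mathcal F$ be a finite set of rules.*

1. *If every rule is tame, then $\mathrm{PLAN}(\mathcal F)$ is solvable in polynomial time.*
2. *If some rule is critical and none is expansive, then $\mathrm{PLAN}(\mathcal F)$ is polynomial-time Turing equivalent to solving simple stochastic games.*
3. *If some rule is expansive, then $\mathrm{PLAN}(\mathcal F)$ is PPAD-complete.*

No polynomial algorithm is known for simple stochastic games [8]. Unless one exists, the first case is exactly the tractable one.

**Example 2.5.** The rule $\max\{x_1,x_2\}$ is critical. The rule
$$\min\{1,\max\{x_1,\;x_2,\;(1+x_1+x_2)/3\}\}$$
is tame, although it selects the larger of $x_1$ and $x_2$ on half of the unit square. The rule $\max\{x_1,(x_2-x_3)/3\}$ is also tame. It is not monotone, not concave and not a contraction.

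### 2.1 Relationship to convex optimisation

**Corollary 2.6.** *Let $f$ be a rule with $f(x+t)=f(x)+t$ for all $t\ge0$. Then $f$ is expansive if it is not monotone, and critical if it is monotone but not concave. It is tame exactly when*
$$f(x)=\min_j\{d_j+\langle \tilde P_j,x\rangle\}$$
*for finitely many constants $d_j$ and probability vectors $\tilde P_j$.*

*Proof.* Every weight sums to one, so $\|w\|_1\le1$ exactly when $w\ge0$. Hence $f$ is not expansive exactly when it is monotone, as in Crandall and Tartar [9]. In that case, by Lemma B.1(ii), it has no adversarial crease exactly when it is concave. A concave piecewise linear function is the minimum of its pieces. ∎

For such rules, then, the tame case is precisely the extended MDP underlying EVI, which is solved by the convex program of [12, §3.2]. In contrast, the maximum over any fixed rational polytope of probability vectors with more than one point is critical.

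### 2.2 Known results

We use the following results.

**(K1)** (Ovchinnikov [15].) A piecewise linear function on $\mathbb R_+^k$ is a maximum of minima of its affine pieces.

**(K2)** (Andersson and Miltersen [1].) The value of a discounted turn-based game is the unique solution of
$$v_s=\operatorname{opt}_a\Big\{r(s,a)+\beta\sum_{s'}P(s'|s,a)v_{s'}\Big\},$$
where opt is min or max depending on $s$, and $\beta<1$. With all data in binary, computing $v$ is polynomial-time Turing equivalent to solving simple stochastic games.

**(K3)** (Etessami and Yannakakis [11].) Consider a self-map of a box given by a circuit of additions, maxima, minima, rational constants and multiplications by rational constants. Finding a fixed point is in PPAD.

**(K4)** (Deligkas, Fearnley, Hollender and Melissourgos [10].) The following problem, Pure-Circuit, is PPAD-complete. We are given a circuit, possibly with cycles, in which each node is the output of exactly one gate. We must assign $0$, $1$ or $\bot$ to each node subject to two kinds of gate.

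- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## 3 Tame rules

Suppose a fixed point is known to lie in a box $[l,l+M]$. We shrink the box by a constant factor by replacing each rule with the backup of an ordinary MDP. The replacement need not approximate the rule. It only needs to satisfy two inequalities.

### 3.1 Local models

**Definition 3.1.** Let $0<\eta<1$, $l\ge0$ and $M>0$. For $x\in[l,l+M]$ put
$$\overline x=x\wedge(l+\eta M),\qquad \underline x=l\vee(x-(1-\eta)M).$$
An *$\eta$-model* of $f$ on $[l,l+M]$ is a minimum $\phi$ of finitely many affine functions with substochastic gradients such that
$$\phi(\overline x)\le f(x)\le\phi(\underline x)+(1-\eta)M\qquad\text{for all }x\in[l,l+M].\tag{3.1}$$

Both $\overline x$ and $\underline x$ lie in $[l,l+\eta M]$. An ordinary backup is its own model, since $\overline x\le x\le\underline x+(1-\eta)M$.

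**Lemma 3.2.** *Let $f$ be tame. For every sufficiently small rational $\eta>0$, the rule $f$ has an $\eta$-model on every box $[l,l+M]\subseteq\mathbb R_+^k$. For rational $l$ and $M$ it can be computed in polynomial time.*

*Proof.* Define
$$F(y,M)=\min_{v\in[0,M]^k}f(y+v).$$
By Fourier–Motzkin elimination, $F$ is a piecewise linear function on $\mathbb R_+^{k+1}$, and it depends only on $f$. It is 1-Lipschitz in $y$.

We will slide a small box along the direction $\mathbf 1$. Either we find a position where $F$ is concave, or $F$ grows slowly enough that a constant model suffices.

**Constants.** Fix hyperplanes defining the cells of $F$, and include the hyperplanes $y_i=0$. Call a hyperplane *transversal* if it is not parallel to $e=(\mathbf 1,0)$. Write each transversal hyperplane as $\langle a,y\rangle+bM=d$ with $\langle a,\mathbf 1\rangle=1$, and let $\Gamma$ be the sum of the numbers $\|a\|_1$.

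The slope of $F$ along $e$ takes finitely many values on the cells, all at most one. Choose $\sigma\in[0,1)$ at least as large as every such value other than one. Since $f$ is tame, we can also choose $\lambda\in(0,1)$ such that every weight of $f$ with a negative entry has $\|w\|_1\le\lambda$. Take both constants rational, and let
$$\tau=\frac{1-\lambda}4,\qquad 0<\eta\le\frac{(1-\sigma)\tau}{\Gamma+1}.$$
Now fix the box and write $F(y)$ for $F(y,M)$.

**Two bounds.** We claim that for $x\in[l,l+M]$ and $0\le t\le\tau M$,
$$F(\overline x+t)-t\le f(x)\le F(\underline x+t)-t+(1-\eta)M.\tag{3.2}$$
For the first bound, $F(\overline x+t)-t\le F(\overline x)\le f(x)$, because $x-\overline x\in[0,M]^k$.

For the second, let $D=(1-\eta)M-t$ and $v\in[0,M]^k$. The entries of $u=\underline x+t+v-x$ lie in $[-D,M+t]$. Since $\eta\le\tau$ and $\lambda+3\tau<1$, we have $\lambda(M+t)\le D$.

A non-negative weight is substochastic, so it has $\langle w,u\rangle\ge-D$. Any other weight has $|\langle w,u\rangle|\le\lambda(M+t)\le D$. Integrating along the segment from $x$ to $x+u$ gives $f(x+u)\ge f(x)-D$. Minimising over $v$ proves (3.2).

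**Good shifts.** Let $Q_t=[l+t,\;l+t+\eta M]$. Call $t\in[0,\tau M]$ *good* if $Q_t\times\{M\}$ meets no transversal hyperplane. Each such hyperplane excludes an interval of length $\|a\|_1\eta M$. So the shifts that are not good have total length at most $\Gamma\eta M$.

If $t$ is good, Lemma B.1(i) shows that $F$ has constant slope along $\mathbf 1$ on an open convex neighbourhood $O$ of $Q_t$ in the interior of $\mathbb R^k_+$. This slope is either one or at most $\sigma$.

**Case 1: some good $t$ has slope one.** We show that $F$ is concave on $O$. Let $y\in O$, choose $\rho>0$ with $y\pm\rho\in O$, and let $v$ attain the minimum defining $F(y-\rho)$. Then
$$f(y+v-\rho)=F(y)-\rho,\qquad f(y+v+\rho)\ge F(y+\rho)=F(y)+\rho.$$
As $f$ is 1-Lipschitz, it follows that $f(y+v+r)=F(y)+r$ for all $|r|\le\rho$.

Choose $r\in(-\rho,\rho)$ so that every hyperplane of $f$ through $p=y+v+r$ is parallel to $\mathbf 1$. This excludes only finitely many $r$. By Lemma B.1(i), all weights of $f$ near $p$ sum to one. They have norm at most one, so they are probability vectors. As $f$ has no adversarial crease, Lemma B.1(ii) shows that $f$ is concave near $p$. If $w$ is a supergradient there, then for small $u$,
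$$F(y+u)=F(y+u+r)-r\le f(p+u)-r\le F(y)+\langle w,u\rangle .$$
This holds at every $y\in O$. So along any segment in $O$, the slope of $F$ cannot increase at a breakpoint, and $F$ is concave on $O$.

Hence on $Q_t$ the function $F$ is the minimum of its affine pieces there. Their gradients have sum one and norm at most one, so they are probability vectors. Shifting these pieces gives a function $\phi$ of the required form with $\phi(y)=F(y+t)-t$ on $Q_0$. Then (3.1) is (3.2).

**Case 2: every good $t$ has slope at most $\sigma$.** Integrating over $t$ gives
$$F(l+\tau M)\le F(l)+\sigma\tau M+\Gamma\eta M.$$
Let $\phi$ be the constant $F(l)$. Then $\phi\le f$ on $[l,l+M]$. Using (3.2) with $t=\tau M$, and $\|\underline x-l\|_\infty\le\eta M$, we get
$$\begin{aligned}f(x)-(1-\eta)M&\le F(l+\tau M)+\eta M-\tau M\\&\le F(l)+\big((\Gamma+1)\eta-(1-\sigma)\tau\big)M\le F(l).\end{aligned}$$
So (3.1) holds.

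**Computation.** The good shifts form a bounded number of intervals with rational endpoints, and the slope is constant on each. We test one shift from each interval. The dimension and the cells of $F$ are fixed, so the pieces on $Q_t$ can be listed in polynomial time. ∎

### 3.2 Relationship to linear programs

The following algorithm turns models into a solver. Its inner loop is the idea behind Chandrasekaran's method for complementarity problems [7].

**Box shrinking for $\mathcal F$-SSPs**

**Require:** an $\mathcal F$-SSP whose backups have $\eta$-models, and a tolerance $\delta\in(0,B)$.

**Output:** a vector $l\in[0,B]^N$ with $\|Ul-l\|_\infty\le\delta$.

**Initialise:** $l\leftarrow0$, $M\leftarrow B$, $\gamma\leftarrow1-\delta/(2B)$.

**Step 1.** Compute an $\eta$-model $\phi_{s,a}$ of each backup on $[l,l+M]$. Set $Z\leftarrow\mathcal S$ and define
$$(Wy)_s=\min\Big\{l_s+\eta M,\;\gamma B,\;\gamma\min_a\{c(s,a)+\phi_{s,a}(y)\}\Big\}.$$

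**Step 2.** Solve the linear program
$$\max\sum_sy_s\quad\text{such that}\quad y_s\le l_s\ \ (s\in Z),\qquad y_s\le(Wy)_s\ \ (s\notin Z).$$

**Step 3.** If some $s\in Z$ has $(Wy)_s>l_s$, remove it from $Z$ and return to Step 2.

**Step 4.** Let $l$ be $y$ rounded down to multiples of $\eta M/2$, and then set $M\leftarrow(1-\eta/2)M$. If $M\le\delta/4$, stop. Otherwise return to Step 1.

**Proposition 3.3.** *If all backups are 1-Lipschitz and have $\eta$-models, the algorithm is correct and solves $O(N\eta^{-1}\log(4B/\delta))$ linear programs.*

*Proof.* The map $\gamma U$ is a contraction of $[0,B]^N$. Let $x$ be its fixed point. We prove that $0\le l\le x\le l+M$ at each visit to Step 1. This holds initially. We use the standard fact that for a monotone contraction $T$, any $y\le Ty$ lies below its fixed point and any $y\ge Ty$ lies above it.

The map $W$ is a monotone contraction of $\mathbb R^N$. So Step 2 returns the unique $y$ with $y=l$ on $Z$ and $y=Wy$ off $Z$. After a removal in Step 3, the old $y$ is feasible for the new program, so $y$ can only increase. In particular $y\ge l$ throughout. After at most $N$ removals, $y$ is therefore the fixed point of the monotone contraction $Vy=l\vee Wy$.

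The first inequality in (3.1) gives
$$\gamma\min\Big\{B,\min_a\{c(s,a)+\phi_{s,a}(\overline x)\}\Big\}\le\gamma(Ux)_s=x_s.$$
So $W\overline x\le\overline x$. Since $l\le\overline x$, we have $V\overline x\le\overline x$, and thus $y\le\overline x\le x$.

Next we show $V\underline x\ge\underline x$. This is clear at states with $\underline x_s=l_s$. At any other state $x_s>0$, so
$$x_s=\gamma\min\Big\{B,\min_a\{c(s,a)+f_{s,a}(x)\}\Big\}.$$
The second inequality in (3.1), together with $x_s\le l_s+M$, gives $(W\underline x)_s\ge x_s-(1-\eta)M=\underline x_s$. Thus $y\ge\underline x$.

We have shown that $0\le y\le x\le y+(1-\eta)M$. Rounding loses at most $\eta M/2$, so the invariant is preserved. On termination,
$$\|Ul-l\|_\infty\le2\|l-x\|_\infty+\|Ux-x\|_\infty\le2M+(1-\gamma)B\le\delta.$$
Each round solves at most $N+1$ programs and multiplies $M$ by $1-\eta/2$. ∎

*Proof of Theorem 2.4(1).* Choose one $\eta$ that works in Lemma 3.2 for all rules in $\mathcal F$. Run the algorithm with the tolerance of Lemma A.1. There are polynomially many rounds, and the rounding in Step 4 keeps all numbers of polynomial length. Lemma A.1 converts the output into an exact fixed point. ∎

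**Remark 3.4.** The algorithm also handles rules supplied with the input, provided they have models. Let $f(x)=\min_j\{d_j+\langle w_j,x\rangle\}$, and suppose the positive and negative parts of the weights satisfy
$$\|w_j^+\|_1+\frac{\|w_j^-\|_1}{1-\eta}\le1.$$
Then $\phi(y)=\min_j\{d_j+\langle w_j^+,y\rangle-\langle w_j^-,l+M\rangle\}$ is an $\eta$-model. Indeed, (3.1) holds term by term, since $\overline x\le x\le\underline x+(1-\eta)M$ and $0\le l+M-x\le M$.

## 4 Critical and expansive rules

### 4.1 Signals and inverters

Fix $f\in\mathcal F$, a rational interior point $p$ and a rational $\rho>0$ such that
$$f(p+u)=f(p)+h(u)\qquad\text{for }u\in[0,\rho]^k.$$
Taking $p$ in a cell, we may have $h(u)=\langle w,u\rangle$ for any chosen weight $w$. Taking $p$ on an adversarial crease, we may have $h(u)=\max\{\langle w,u\rangle,\langle w',u\rangle\}$. Set $B=\rho+\max_ip_i$.

A *signal state* is a state with an action of cost $\rho$ that leads to the goal. At a fixed point its value is $\rho\xi$ for some $\xi\in[0,1]$, which we call its *signal*. By adding actions, we can force a signal to equal $[\min_jE_j]$, where each $E_j$ has one of the forms
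$$d+\sum_iP_i\xi_i\qquad\text{or}\qquad d+h(\xi_1,\dots,\xi_k).$$
Here $d$ is rational, $P$ is rational and substochastic, and the $\xi_i$ are signals.

The first form is an ordinary action. For the second, create $k$ states, the $i$th of which moves to the state of $\xi_i$ at cost $p_i$. Their values are $p_i+\rho\xi_i\in[0,B]$. Then apply $f$ to these states, with cost $\rho d-f(p)$.

**Lemma 4.1.** *Let $w$ be a weight with $\mu=\|w^-\|_1>0$ and $\nu=\|w^+\|_1$. Let $\alpha\in[0,1]$ be rational with $\alpha\nu<1$, and put $\Lambda=\mu/(1-\alpha\nu)$. For any signal $\xi$ and rational $d$, we can force a new signal to equal $[d-\Lambda\xi]$.*

*Proof.* Call the new signal $\zeta$. Feed $\alpha\zeta$ to the coordinates with $w_i\ge0$ and $\xi$ to the others. With the constant $(1-\alpha\nu)d$ this imposes
$$\zeta=[\alpha\nu\zeta+(1-\alpha\nu)(d-\Lambda\xi)].$$
The right side is a contraction in $\zeta$, and $[d-\Lambda\xi]$ is its fixed point. ∎

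### 4.2 Relationship to stochastic games

**Lemma 4.2.** *Let $f$ be critical. There is a constant $\theta<1$ such that, for any $n\geq 1$ and signals $\xi,\xi'$, we can use $O(n)$ states to force a signal to lie within $\theta^n$ of $\max\{\xi,\xi'\}$.*

*Proof.* Suppose first that a weight of norm one has a negative entry. Lemma 4.1 with $\alpha=1$ gives the map $\xi\mapsto1-\xi$. Then $\max\{\xi,\xi'\}=1-\min\{1-\xi,1-\xi'\}$ is available exactly.

Otherwise $f$ has an adversarial crease. Choose $i$ with $w_i>w_i'$. Feed $\xi$ to coordinate $i$ of $h$ and $\xi'$ to the others. Do the same with the signals exchanged, and average the two results. This gives
$$m(\xi,\xi')=q\max\{\xi,\xi'\}+(1-q)\min\{\xi,\xi'\},\qquad q=\frac{1+w_i-w_i'}2>\frac12.$$
If $q=1$ we are done. If not, impose
$$\zeta_0=\xi,\qquad\zeta_{2n}=\xi',\qquad\zeta_j=m(\zeta_{j-1},\zeta_{j+1})\quad(0<j<2n).$$
By symmetry assume $\xi'\ge\xi$. If the largest $\zeta_j$ occurs at an interior index, then both neighbours equal it. Hence $\zeta_n\le\xi'$.

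Also $\zeta_j\ge q\zeta_{j+1}+(1-q)\zeta_{j-1}$. So $\zeta_n$ is at least the expected final value of a walk that starts at $n$, steps right with probability $q$, and stops at either end. This walk ends at $0$ with probability at most $\theta^n$, where $\theta=(1-q)/q$. Hence $\zeta_n\ge\xi'-\theta^n$. ∎

*Proof of Theorem 2.4(2).* Take a game as in (K2), with at most $A$ actions per state. After an affine change of payoffs we may assume $0\le r\le1-\beta$, so its operator preserves $[0,1]^N$.

Represent each $v_s$, and each quantity $r(s,a)+\beta\sum_{s'}P(s'|s,a)v_{s'}$, by a signal. Minima are available exactly, and maxima are built from Lemma 4.2. At any fixed point, the signals satisfy the game's equations to within $A\theta^n$. They are therefore within $A\theta^n/(1-\beta)$ of its value.

The value solves a nonsingular linear system formed from the data, so its entries are rationals of polynomial length. For a polynomially large $n$, continued fractions recover them exactly.

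Conversely, take an $\mathcal F$-SSP with no expansive rule. By (K1), each $(Ux)_s$ is given by a tree of minima and maxima whose leaves are functions $d+\langle w,x\rangle$ with $\|w\|_1\le1$. Pad the trees so that all leaves have the same depth $D$.

We use the standard device of carrying both $x$ and $-x$. Make two copies of each tree, with roots $s^+$ and $s^-$, and exchange min and max in the second. A leaf in the copy of sign $\varsigma$ pays $\varsigma\beta d$. It then moves, with probability $|w_{s'}|$, to the root for $s'$ of sign $\varsigma\operatorname{sgn}(w_{s'})$. The remaining probability goes to a sink of value zero. All other payoffs are zero.

This is a turn-based game with discount $\beta$. Let $x$ be the fixed point of $\beta^{D+1}U$. Assigning $\pm x_s$ to $s^\pm$, and evaluating the trees, solves the game's equations. So the value of the game gives $x$. Finally,
$$\|Ux-x\|_\infty\le(D+1)(1-\beta)B.$$
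For a suitable $\beta$ of polynomial length, Lemma A.1 gives an exact fixed point of $U$. ∎

### 4.3 Relationship to PPAD

*Proof of Theorem 2.4(3).* Membership follows from (K1) and (K3).

For hardness, take a weight with $\mu+\nu>1$, in the notation of Lemma 4.1. Definition 2.1 gives $\nu-\mu\le1$, so $\mu>0$. There is a rational $\alpha\in[0,1]$ with $1-\mu<\alpha\nu<1$, and then $\Lambda>1$.

For rational $m\in(0,1)$, two uses of Lemma 4.1 give
$$\zeta=[1-m-\Lambda(\xi-m)],\qquad[m-\Lambda(\zeta-(1-m))]=[m+\Lambda^2(\xi-m)].$$
The map $\xi\mapsto[\frac12-\Lambda(\xi-\frac12)]$ and minima are also available. So we can impose any system of the kind in Lemma C.1, with $K=\Lambda^2$ and $\kappa=\Lambda$. Solving these systems is PPAD-hard. ∎

## 5 Bonuses from norms and divergences

The operators of [12, §4] have the form
$$(\hat U^{\dagger,0}x)_s=\min_a\Big\{c(s,a)+\max\{\langle\hat P(\cdot|s,a),x\rangle-b_{s,a}(x),\,0\}\Big\}.\tag{5.1}$$
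We consider each bonus computed over the possible successors of its pair. Fix a rational probability vector $\hat P$ with $k\ge2$ positive entries, and let $p_{\min}$ be the smallest.

### 5.1 The $\ell_1$-norm

**Corollary 5.1.** *For rational $0<\epsilon<1$, the rule $\max\{\langle\hat P,x\rangle-\epsilon\max_ix_i,\,0\}$ is tame if $\epsilon<2p_{\min}$, critical if $\epsilon=2p_{\min}$, and expansive if $\epsilon>2p_{\min}$.*

*Proof.* The nonzero weights are $\hat P-\epsilon e_j$, where $e_j$ is the $j$th unit vector, and all of them occur near $x=\mathbf 1$. None is a probability vector. The $j$th has norm $1-\epsilon$ if $\epsilon\le\hat P_j$. Otherwise it has a negative entry and norm $1+\epsilon-2\hat P_j$. ∎

Monotonicity already fails for $\epsilon>p_{\min}$, so tractability extends to twice the radius at which monotonicity is lost. The Pinsker bounds for the KL and reverse KL divergences [12, §4.3.1, §4.4] are the same rule with a different coefficient.

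Remark 3.4 allows the rows and radii to vary with the pair and be part of the input, provided $\epsilon\le(2-\eta)p_{\min}$ at each pair. The outer maximum with zero is then supplied by the truncation at an auxiliary state.

### 5.2 Supremum and variance-weighted supremum norms

These give the rule $\max\{\langle w,x\rangle,0\}$, with $w_i=\hat P_i-\epsilon$ and $w_i=\hat P_i-\sqrt{\epsilon\hat P_i}$ respectively [12, §4.2, §4.6]. Assume that $\epsilon>0$ and that $w$ is rational with a positive entry. Then $w$ is the only nonzero weight, and its sum is less than one. So the rule is tame, critical or expansive according as $\|w\|_1$ is less than, equal to or greater than one.

### 5.3 Span and variance

The next result needs no piecewise linearity, no negative costs and no upper truncation.

Call $b:\mathbb R^k\to[0,\infty)$ a *deviation bonus* if it is convex, positively homogeneous, and satisfies $b(x+t)=b(x)$ for all $t$. Put $f(x)=\langle\hat P,x\rangle-b(x)$. We consider SSPs in which each pair either is deterministic and has no bonus, or has the row $\hat P$ and the bonus $b$ on $k$ distinct successors.

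**Theorem 5.2.** *Fix $\hat P$ and a deviation bonus $b$.*

1. *If $b(e_j)\le\hat P_j$ for all $j$, then $f(x)=\min_{\tilde P\in\mathcal P}\langle\tilde P,x\rangle$ for a compact convex set $\mathcal P$ of probability vectors containing $\hat P$. So (5.1) is an EVI operator on $x\ge0$.*
2. *Otherwise there is a constant $\delta>0$ for which finding $x$ with $\|\hat U^{\dagger,0}x-x\|_\infty\le\delta$ is PPAD-hard. This holds even when the costs lie in $[c_{\min},1]$ for a constant $c_{\min}>0$, and every policy reaches the goal in constant expected time.*

*Proof.* As $f$ is concave and positively homogeneous, $f(x)=\min_{w\in\mathcal P}\langle w,x\rangle$, where
$$\mathcal P=\{w:\langle w,x\rangle\ge f(x)\text{ for all }x\}$$
is compact and convex. This set contains $\hat P$, and its elements sum to one because $f(\pm\mathbf 1)=\pm1$. Also $\min_{w\in\mathcal P}w_j=f(e_j)$. This proves (1).

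For (2), choose $j$ with $\kappa=-f(e_j)>0$. For scalars $y\ge z$ we have
$$f(z\mathbf 1+(y-z)e_j)=z-\kappa(y-z).\tag{5.2}$$
Take a system as in Lemma C.1, with this $\kappa$ and $K=1+\kappa$. Give each variable a state with an action of cost $2$ to the goal. Add a state $o$ whose only action leads to the goal at cost $1$. In this proof, the signal of one of these states is its value minus one.

Given two signals $\xi,\zeta$ and a constant $d$, choose $a\ge2$ large enough that $a'=a+(a-d)/\kappa\ge a+2$. Create $k$ states. The $j$th moves to the state of $\zeta$ at cost $a'-1$, and the others move to the state of $\xi$ at cost $a-1$. Their values are $a'+\zeta$ and $a+\xi$. By (5.2), applying $f$ to them gives
$$d+(1+\kappa)\xi-\kappa\zeta.$$
So an action of cost $1$ with row $\hat P$ on these states, together with the action of cost $2$, yields the signal $[d+(1+\kappa)\xi-\kappa\zeta]$.

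Taking $\zeta$ from $o$ and $d=-\kappa m$ gives $[m+K(\xi-m)]$. Taking $\xi$ from $o$ and $d=(1+\kappa)/2$ gives $[\frac12-\kappa(\zeta-\frac12)]$. Two such actions at one state give a minimum. So we can impose every equation of the system.

Now round the finitely many distinct costs to rationals within $\delta$, and let $x$ have residual at most $\delta$. All signals lie in $[-\delta,1+\delta]$. Since $f$ is Lipschitz, each equation holds to within $C\delta$, for a constant $C$. For small $\delta$, Lemma C.1 applies. Dividing the costs and $\delta$ by the largest cost puts the costs in $[c_{\min},1]$, and by homogeneity this changes nothing else.

Each stochastic action has a successor that moves to $o$. So from any state, under any policy, the goal is reached within four steps with probability at least $p_{\min}$. ∎

For the span bonus $\frac\epsilon2(\max_ix_i-\min_ix_i)$, the hard case is $\epsilon>2p_{\min}$. For the variance bonus $\sqrt{\epsilon\operatorname{Var}_{\hat P}(x)}$ it is
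$$\epsilon>\frac{p_{\min}}{1-p_{\min}}.$$
Suppose a row is estimated from $n$ samples, one successor has been seen once, and $\epsilon=\iota/n$ for a confidence factor $\iota>2$. Then the row is in the hard case, however large $n$ is.

In the hard case uniqueness also fails. The single equation $\xi=[\frac12+K(\xi-\frac12)]$ has three solutions, and this survives a small rounding of the costs. Disjoint copies give exponentially many fixed points.

### 5.4 $\chi^2$-divergence

The second-moment bound of [12, §4.5] behaves quite differently from the variance bound. For $0<\epsilon<1$ it gives
$$f(x)=\max\{\langle\hat P,x\rangle-\sqrt\epsilon\,r,\,0\},\qquad r^2=\sum_i\hat P_ix_i^2.$$
Where $f>0$ we have $\langle\hat P,x\rangle>\sqrt\epsilon\,r$, so the Cauchy–Schwarz inequality gives
$$\|\nabla f\|_1^2\le\sum_i\hat P_i\Big(1-\frac{\sqrt\epsilon\,x_i}r\Big)^2=1-\frac{2\sqrt\epsilon\,\langle\hat P,x\rangle}r+\epsilon\le1-\epsilon.$$
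Thus $f$ is a contraction. When every pair uses a bonus of this kind, (5.1) has a unique fixed point and iteration converges to it.

### 5.5 Discussion of results

Francis-Staite expected the operators from the different bounds to behave alike [12, §4.8]. Over fixed successor lists they do not. The second-moment bound always gives a contraction, the variance bound gives either EVI or a PPAD-hard problem, and the $\ell_1$ bound passes through all three cases of Theorem 2.4.

The bonus of Tarbouriech et al. [19] is not covered by Theorem 5.2, because it is not homogeneous. It takes the maximum of a variance term and a constant, which restores monotonicity on the relevant range. Theorem 5.2 shows that simply dropping the constant would make planning PPAD-hard.

## 6 Conclusion

We have classified SSP planning for every finite set of piecewise linear rules. The tractable rules are described by a local condition: negative weights and convex creases must be accompanied by a piece of norm less than one. For rules that commute with adding a constant, this leaves exactly the convex case of EVI.

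Some questions remain. We have not classified curved rules that are 1-Lipschitz. Our hardness results choose the successors of each pair freely, so they do not decide Conjecture 4.2 of [12], in which all pairs share one maximum over the whole state space. Finally, our results concern computation. They do not say what regret a learner would incur by using these fixed points.

## A Lemma on rounding

This is the usual rounding argument for piecewise linear maps, as in [11].

**Lemma A.1.** *For fixed $\mathcal F$ there is a polynomial $\pi$ with the following property. Given an instance of length $L$ and a rational $x\in[0,B]^N$ with $\|Ux-x\|_\infty\le2^{-\pi(L)}$, we can compute a fixed point in polynomial time.*

*Proof.* For each use of a rule, choose a closed cell containing its arguments at $x$. For each state, choose a minimising action and a branch of the truncation that applies at $x$. The points of $[0,B]^N$ at which these choices are valid form a polytope containing $x$, and $U$ is affine on it.

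Minimising $\|Uy-y\|_\infty$ over this polytope is a linear program whose length is polynomial in $L$, independently of $x$. For a suitable $\pi$, its optimal value is therefore either zero or greater than $2^{-\pi(L)}$. The point $x$ rules out the second case. ∎

## B Lemma on slopes and concavity

**Lemma B.1.** *Let $F$ be piecewise linear, and let $O$ be an open convex subset of the interior of its domain.*

*(i) Suppose every hyperplane of $F$ meeting $O$ is parallel to a vector $e$. Then all cells meeting $O$ have the same slope $\sigma$ along $e$, and $F(y+te)=F(y)+\sigma t$ whenever $y$ and $y+te$ lie in $O$.*

*(ii) Suppose the weights on all cells meeting $O$ are probability vectors, and $F$ has no adversarial crease. Then $F$ is concave on $O$.*

*Proof.* For a dense set of pairs of points in $O$, both points lie in cells and the segment between them crosses the hyperplanes one at a time. Near a crossing, $F$ consists of two affine functions that agree on the hyperplane. Their gradients differ by a multiple of its normal, and $F$ is locally their maximum or their minimum.

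In (i), the slope along $e$ is unchanged at each crossing, so it is the same on all cells meeting $O$. Any segment in $O$ is covered by the closures of these cells, which gives the formula.

In (ii), a maximum of two distinct functions is excluded. So $F$ is concave on each of the segments above, and on all segments by continuity. ∎

## C Lemma on circuits

**Lemma C.1.** *Fix $K>1$ and $\kappa>0$, and put $J(\xi)=[\frac12-\kappa(\xi-\frac12)]$. Consider systems with one equation for each variable $\xi_v$, of the form*
$$\xi_v=[m+K(\xi_u-m)]\ \text{ with }m\in\{\tfrac13,\tfrac12,\tfrac23\},\qquad\text{or}\qquad\xi_v=\min\{J(\xi_u),J(\xi_{u'})\}.$$
*There is a constant $\delta_0>0$ such that satisfying all equations to within $\delta_0$ is PPAD-hard.*

*Proof.* Choose $j$ with $K^j\ge\max\{8,2/\kappa\}$. Applying the first equation $j$ times gives $A_m(\xi)=[m+K^j(\xi-m)]$.

Take an instance of Pure-Circuit. For a NOR gate with inputs $\xi,\xi'$, use the output $A_{1/2}(\min\{J(\xi),J(\xi')\})$. For a PURIFY gate with input $\xi$, use the outputs $A_{1/3}(\xi)$ and $A_{2/3}(\xi)$. Read a value as $0$ if it is at most $\frac14$, as $1$ if it is at least $\frac34$, and as $\bot$ otherwise.

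We have $A_{1/2}(J(\xi))=1$ for $\xi\le\frac14$ and $A_{1/2}(J(\xi))=0$ for $\xi\ge\frac34$. As $A_{1/2}$ is non-decreasing, the NOR output is exactly $0$ or $1$ whenever the gate requires it.

Both PURIFY outputs are $0$ for $\xi\le\frac14$, and both are $1$ for $\xi\ge\frac34$. Also $A_{1/3}(\xi)=1$ for $\xi\ge\frac12$, and $A_{2/3}(\xi)=0$ for $\xi\le\frac12$. So one output is always exactly $0$ or $1$.

Errors of $\delta_0$ in the equations move each gate output by at most $\delta_0(1+K+\dots+K^j)$. Choose $\delta_0$ so that this is at most $\frac14$. The values read then solve the Pure-Circuit instance, and (K4) completes the proof. ∎
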